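# A Simple Generalized Maximum Flow Algorithm Without Scaling Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Radzik and Tardos–Wayne bounds for the generalized maximum flow problem. Our algorithm stores flow on arcs, and repeatedly sends the most valuable stored packet toward the sink along a highest-gain path. In a lossy network with $n$ nodes and $m$ arcs, it finds a flow within a factor $1-\xi$ of the optimum using $\mathcal O(m\log(2/\xi))$ calls to Dijkstra's algorithm. It needs no scaling phases, gain rounding, recursion or estimate of the optimum. Other networks require one preprocessing step, and one ordinary maximum flow computation makes a sufficiently accurate solution optimal. Running times count arithmetic operations.

## 1 Introduction

This paper concerns the *generalized maximum flow problem*. Each arc of a capacitated network multiplies the flow that enters it by a fixed gain factor, and the goal is to bring as much as possible from given supplies to a sink. Gains model leakage, conversion between commodities and exchange rates; see [1]. A network is *lossy* if no arc of positive capacity has gain above one. A flow is *$\xi$-optimal* if its value is at least $1-\xi$ times the optimum. We write $n$ and $m$ for the numbers of nodes and arcs. Capacities and supplies are integers, gains are ratios of integers, and $B\ge m$ bounds all these integers.

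The problem is a linear program, and fast interior-point methods were given by Daitch and Spielman [2] and by Jiang et al. [9, 10]. Their errors are additive, and their running times depend on the size of the numbers.

Among combinatorial methods, Onaga's [12] augments along highest-gain paths but is not polynomial. Goldberg, Plotkin and Tardos [6] gave the first polynomial ones, including Fat-Path, which cancels flow-generating cycles in every scaling phase. Goldfarb, Jin and Orlin [8] cancel cycles only once. They keep excesses on arcs as well as nodes, and find an optimal flow in $\mathcal O(m^2(m+n\log n)\log B)$ time. Their phases reduce the total relabeled excess, whose ratio to the optimum depends on the numerical data. Radzik [14] accelerated this method by contraction, and Végh [18] gave a scaling algorithm that cancels no cycles. Strongly polynomial algorithms are due to Végh [19] and, in a simpler form, to Olver and Végh [11].

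Approximate flows can be found faster. Radzik [13] computed a $\xi$-optimal flow in a lossy network in $\tilde{\mathcal O}(m(m+n\log\log B)\log\xi^{-1})$ time, where $\tilde{\mathcal O}$ hides powers of $\log m$. Other networks need $\tilde{\mathcal O}(mn^2\log B)$ preprocessing time, and an optimal flow takes $\tilde{\mathcal O}(m^2(m+n\log\log B)\log B)$ time. Tardos and Wayne [17, Theorem 11] gave a simpler proof of these three bounds. They estimate the optimum greedily, round the gains, run Fat-Path with its repeated cycle canceling, and reduce the rounding error by recursion. Fleischer and Wayne [4] approached the same approximation bound through fractional packing. Restrepo and Williamson [15] gave a simple primal algorithm with the larger bound $\mathcal O(m^2n\log(mB/\xi))$.

We prove all three bounds with a different algorithm (Theorem 2). In a lossy network it is a single loop around Dijkstra's algorithm, and it runs in $\mathcal O(m(m+n\log n)\log(2/\xi))$ time, with no dependence on $B$. Each iteration sends one packet toward the sink. The packet either stops on an arc that has never been used, which happens at most $m/2$ times, or it arrives and closes an $\Omega(1/m)$ fraction of the gap to the optimum. The proof consists of weak duality, two lemmas and this count. It uses none of the steps of [17] listed above.

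The closest earlier work is that of Goldfarb, Jin and Orlin [8], from which we take the idea of storing excess on arcs so that a packet can pass a bottleneck. Letting the packet size fall without phases comes from continuous scaling [19, 11], and the stock that we leave on arcs resembles the node reserves of [18]. The geometric convergence argument goes back to Edmonds and Karp [3]. Our contribution is the rule (1) for releasing stored flow, and the invariant showing that each arc has to be stocked only once. The preprocessing and the final step to an optimal flow follow [6, 7]. They are not new, but we prove them so that no result about generalized flows is assumed.

## 2 Preliminaries

### 2.1 Generalized Networks and Flows

We use the model of [17]. A network is a connected directed graph $(V,E)$ with a sink $t$, capacities $u\ge0$, gains $\gamma>0$ and initial excesses $e\ge0$. Every arc $(v,w)$ has a reverse $(w,v)$, possibly of capacity zero, with $\gamma(w,v)=1/\gamma(v,w)$. We call such a pair a *link*, so there are $m/2$ links. Parallel links would change only the notation. The gain of a path or cycle is the product of the gains of its arcs, and a cycle of gain above one is *flow-generating*. Paths and cycles are simple. The integrality assumptions and the bound $B$ are used only in Section 5.

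For any $h\colon E\to\mathbb R$, define the *excesses* and the *value* of $h$ by
$$e_h(v)=e(v)-\sum_{(v,w)\in E}h(v,w),\qquad |h|=e_h(t).$$
A *flow* is a function $g$ with $g\le u$, $e_g\ge0$, and $g(w,v)=-\gamma(v,w)g(v,w)$ on every arc. The largest value of a flow is $\mathrm{OPT}$. An arc is *residual* if $g(v,w)<u(v,w)$, and *saturated* otherwise.

Given positive *labels* $\mu$ on the nodes, the *relabeled gain* of an arc is $\gamma_\mu(v,w)=\gamma(v,w)\mu(v)/\mu(w)$. Relabeling preserves the gain of every cycle. We do not require $\mu(t)=1$.

### 2.2 Optimality Conditions

*Prices* are numbers $p(v)\ge0$ with $p(t)=1$. An arc $(v,w)$ is *profitable* if $\gamma(v,w)p(w)>p(v)$. The dual objective is
$$D(p)=\sum_v p(v)e(v)+\sum_{(v,w)\text{ profitable}}\bigl(\gamma(v,w)p(w)-p(v)\bigr)u(v,w).$$

**Lemma 1.** *Every flow $g$ and all prices $p$ satisfy $|g|\le\sum_v p(v)e_g(v)\le D(p)$. The first inequality is an equality exactly when $p(v)e_g(v)=0$ for all $v\ne t$. The second is an equality exactly when $g$ saturates every profitable arc.*

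*Proof.* The first inequality only drops nonnegative terms. For the second, a link contributes $(\gamma(v,w)p(w)-p(v))g(v,w)$ to the middle sum, whichever of its arcs is called $(v,w)$. Either the coefficient is zero, or exactly one arc of the link is profitable. Apply $g\le u$ to that arc. ∎

### 2.3 Standard Subroutines

Running times count arithmetic operations and comparisons. We use the following facts about shortest paths and ordinary flows. Section 4 needs only the first.

- Given labels with $\gamma_\mu\le1$ on a set of arcs, highest-gain paths to $t$ within this set can be found from all nodes in $\mathcal O(m+n\log n)$ time. This is Dijkstra's algorithm with products in place of sums [5].
- If a set of arcs has no flow-generating cycle, the Bellman–Ford algorithm finds such labels in $\mathcal O(mn)$ time [1].
- An ordinary maximum flow can be found in $\mathcal O(nm^2)$ time [3].
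- In a capacitated directed graph, an ordinary nonnegative feasible circulation that saturates an arc of every cycle can be found in $\mathcal O(m\log n)$ time [16, 7].

## 3 Buffered Flows

In this section we allow flow to wait inside links. We then show that the most valuable packet available bounds the distance to the optimum.

### 3.1 Stocks and Offers

Think of $h(v,w)$ as the net amount that $v$ has put into its link with $w$. Define the *stock* and the *room* of arc $(v,w)$ by
$$\sigma(v,w)=\gamma(v,w)h(v,w)+h(w,v),\qquad r(v,w)=\gamma(v,w)u(v,w)+h(w,v).$$
The stock is the content of the link, measured at $w$. Note that $\sigma(w,v)=\gamma(w,v)\sigma(v,w)$. The room is the further amount that the capacity allows $w$ to take out. A link is *empty* if its stock is zero.

We call $h$ a *buffered flow* if all stocks, rooms and excesses are nonnegative. A flow is a buffered flow whose links are all empty. In general $h(v,w)$ may exceed $u(v,w)$, since the capacity restricts only what comes out at $w$. Arc $(v,w)$ is *open* if $h(v,w)<u(v,w)$, or equivalently if $\sigma(v,w)<r(v,w)$.

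Packets come from *offers*. Each node $w\ne t$ offers its excess $e_h(w)$ at $w$. Each arc $(v,w)$ offers at $w$ half of its stock, as far as its room permits:
$$b(v,w)=\min\{\sigma(v,w)/2,\ r(v,w)\}.\tag{1}$$

Suppose that no cycle of open arcs is flow-generating. Let $p(v)$ be the highest gain of an open path from $v$ to $t$, or zero if there is none. Then $p(t)=1$, and no open arc is profitable. An offer of amount $x$ at node $s$ is *worth* $xp(s)$. Let $\delta$ be the largest worth of an offer, and put $K=n+2m$.

### 3.2 Recovering a Flow

**Lemma 2.** *Let $h$ be a buffered flow with no open flow-generating cycle, and let $p$ and $\delta$ be as above. From $h$ and $p$ we can construct in $\mathcal O(m)$ time a flow $g$ that saturates every profitable arc and satisfies*
$$|h|\le|g|\le\mathrm{OPT}\le D(p)\le|h|+K\delta.$$

*Proof.* Choose one arc $(v,w)$ from each link, taking the profitable one if there is one. Set
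$$g(v,w)=\min\{h(v,w),u(v,w)\},\qquad g(w,v)=-\gamma(v,w)g(v,w).$$
We have $g(w,v)\le h(w,v)$ because $\sigma(v,w)\ge0$ and $r(v,w)\ge0$. We have $g(w,v)\le u(w,v)$ because $r(w,v)\ge0$ and $u\ge0$. Thus $g\le\min\{h,u\}$ on all arcs, so $g$ is a flow with $e_g\ge e_h$. Profitable arcs are not open, so $g$ saturates them.

On every arc $(v,w)$, the inequality $g\le\min\{h,u\}$ also gives
$$h(w,v)-g(w,v)=h(w,v)+\gamma(v,w)g(v,w)\le\min\{\sigma(v,w),r(v,w)\}\le2b(v,w).$$
By Lemma 1,
$$\mathrm{OPT}\le D(p)=\sum_w p(w)e_g(w)\le|h|+\sum_{w\ne t}p(w)e_h(w)+2\sum_{(v,w)\in E}p(w)b(v,w)\le|h|+K\delta.\quad∎$$

## 4 Best Offer (BO)

In this section we present the algorithm and bound its number of iterations.

### 4.1 The Algorithm

Algorithm BO takes an offer of largest worth and moves it as one packet along a highest-gain open path. A nonempty link accepts the whole packet at one end and releases its equivalent at the other. An empty link keeps the packet, and this ends the iteration. The label $\mu(v)$ bounds the offers at $v$. On the chosen path, it will equal the size of the packet at $v$.

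The input includes a flow $g_0$ and labels with $\gamma_\mu\le1$ on its residual arcs. In a lossy network we take $g_0=0$ and $\mu=1$. Figure 1 gives the details, with the convention $\delta/0=\infty$.

```
Input:  flow g0, labels μ with γ_μ ≤ 1 on residual arcs, 0 < ξ < 1
Output: ξ-optimal flow g, prices p

h ← g0; multiply μ by a positive constant so that μ(v) ≥ e_h(v) for all v
loop
  p ← highest gains of open paths to t
  Choose an offer of largest worth δ; let s be the node where it is made
  if Kδ ≤ ξ|h| then return p and the flow g of Lemma 2
  P ← highest-gain open path from s to t
  μ(v) ← min{μ(v), δ/p(v)} for all v                          {relabel}
  if the offer comes from an arc (v,s) then
    h(s,v) ← h(s,v) − μ(s)                                    {withdraw}
  for each arc (v,w) of P, in order, do
    if σ(v,w) = 0 then
      h(v,w) ← h(v,w) + μ(v); leave the for loop              {deposit}
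    else
      h(v,w) ← h(v,w) + μ(v); h(w,v) ← h(w,v) − μ(w)          {relay}
  end for
end loop
```

Figure 1: BO$(g_0,\mu,\xi)$

### 4.2 Analysis

Labels never increase, and an arc never offers more than half of its stock. For these reasons a link that has once received a packet can relay every later one. The next lemma makes this precise.

**Lemma 3.** *At the start of every iteration:*

1. *$h$ is a buffered flow;*
2. *$\gamma_\mu\le1$ on open arcs;*
3. *every offer at a node $w$ is at most $\mu(w)$;*
4. *every nonempty link has an arc $(v,w)$ with $\sigma(v,w)\ge\mu(w)$.*

*Moreover, a nonempty link never becomes empty, $|h|$ never decreases, and a completed iteration without a deposit increases $|h|$ by $\delta$.*

*Proof.* The four properties hold initially. By property 2 no open cycle is flow-generating, so $p$ is defined as in Section 3.1. If the algorithm does not stop then $\delta>0$, so labels stay positive. We check each operation.

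*Relabel.* On an open arc, both $\mu$ and $\delta/p$ satisfy the inequality $\gamma(v,w)y(v)\le y(w)$, and hence so does their minimum. This preserves property 2. The choice of $\delta$ preserves property 3, and lowering labels preserves property 4.

The chosen offer has amount $\delta/p(s)$, so by property 3 the new $\mu(s)$ equals this amount. Each arc $(v,w)$ of $P$ has $p(v)=\gamma(v,w)p(w)$. Thus $\mu(v)=\delta/p(v)$ implies $\mu(w)\ge\gamma(v,w)\mu(v)=\delta/p(w)$. By induction, $\mu=\delta/p$ on all of $P$. In particular, $\gamma_\mu=1$ along $P$, and $\mu(t)=\delta$.

*Node excesses.* In the rest of the iteration, a node $v\ne t$ that receives $\mu(v)$ immediately pays it into the next link. If the offer was the excess of $s$, then $s$ pays exactly that excess. So every excess outside $t$ ends unchanged or zero. The sink pays nothing, and it receives $\delta$ if there is no deposit. It remains to check the four properties on each link that is changed.

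*Withdraw.* Both $\sigma(v,s)$ and $r(v,s)$ fall by $\mu(s)=b(v,s)$, while $r(s,v)$ is unchanged. By (1), we then have $\sigma(v,s)\ge\mu(s)$ and $r(v,s)\ge0$. Neither offer of the link grows, so properties 1, 3 and 4 hold.

No arc closes, and only $(s,v)$ can become open. If it does, then $r(s,v)$ exceeds the new stock $\sigma(s,v)$, which is at least $\gamma(s,v)\mu(s)$. Before the withdrawal, $\sigma(s,v)/2$ was also at least $\gamma(s,v)\mu(s)$. So at that time
$$\gamma(s,v)\mu(s)\le b(s,v)\le\mu(v)$$
by property 3. This is property 2 for $(s,v)$.

*Deposit and relay.* Since $P$ uses each link at most once, arc $(v,w)$ is still open when the packet reaches it. Hence $r(v,w)>\sigma(v,w)$, and property 3 gives $\sigma(v,w)\le2\mu(w)$. Since $\gamma_\mu(v,w)=1$, the ratio
$$\lambda=\sigma(v,w)/\mu(w)=\sigma(w,v)/\mu(v)$$
is the same at both ends.

A deposit raises $\lambda$ from $0$ to $1$ and lowers no room. In a relay, $\lambda\ge1$ by property 4, so $r(v,w)>\mu(w)$. The relay keeps $\lambda$ fixed, lowers $r(v,w)$ by $\mu(w)$, and raises $r(w,v)$. In both cases the rooms stay nonnegative and we end with $1\le\lambda\le2$. This gives properties 1, 3 and 4. Property 2 holds because both arcs of the link have relabeled gain one.

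Finally, every operation on a link leaves it nonempty. ∎

**Theorem 1.** *Let $g_0$ be a flow, let $\gamma_\mu\le1$ on its residual arcs, and let $0<\xi<1$. Algorithm BO stops after $\mathcal O(m\log(2/\xi))$ iterations, each taking $\mathcal O(m+n\log n)$ time. It returns prices $p$ and a flow $g$ that saturates every profitable arc, with $D(p)\le(1+\xi)|g|$. In particular, $g$ is $\xi$-optimal.*

*Proof.* The claims about the output follow from Lemma 2 and the stopping rule. By property 2, an iteration takes one call to Dijkstra's algorithm and $\mathcal O(m)$ further time.

Each link receives at most one deposit, so at most $m/2$ iterations make one. Call the other completed iterations *deliveries*. By Lemma 2, the gap $R=\mathrm{OPT}-|h|$ satisfies $0\le R\le K\delta$. It never increases, and a delivery lowers it by $\delta\ge R/K$. So every $K$ deliveries at least halve it.

After $K\lceil\log_2(2/\xi)\rceil$ deliveries we have $R\le\xi\,\mathrm{OPT}/2$, and hence $|h|\ge\mathrm{OPT}/2$. By the stopping rule, each later delivery has $\delta>\xi\,\mathrm{OPT}/(2K)$. There are therefore fewer than $K$ of them. ∎

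## 5 General Networks and Optimal Flows

Theorem 1 settles the approximate problem in lossy networks. In this section we supply the two standard steps needed for the remaining bounds.

### 5.1 Canceling Flow-Generating Cycles

We use the cancel-and-tighten method of Goldberg and Tarjan [7], which was adapted to generalized flows in [6].

**Lemma 4.** *If the gains are ratios of integers between $1$ and $B$, then in $\mathcal O(mn^2\log n\log B)$ time we can find a flow and labels with $\gamma_\mu\le1$ on all residual arcs.*

*Proof.* We maintain a flow $g$, labels $\mu$ and a number $\eta>0$ with $\gamma_\mu\le(1+\eta)^n$ on residual arcs. Start with $g=0$, $\mu=1$ and $\eta=B$. A round has two steps.

First let $A$ be the set of residual arcs with $\gamma_\mu>1$, and give them capacities $(u(v,w)-g(v,w))/\mu(v)$. Find an ordinary circulation $f\ge0$ on $A$ that saturates an arc of every cycle. Send $\mu(v)f(v,w)$ further units into each arc $(v,w)\in A$. Then $w$ receives at least $\mu(w)f(v,w)$ from this arc, so no excess decreases. New residual arcs have $\gamma_\mu<1$, so the residual arcs with $\gamma_\mu>1$ now form an acyclic graph.

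Next number the nodes $0,\dots,n-1$ so that these arcs lead from lower to higher numbers, and multiply the label of node $k$ by $(1+\eta)^k$. The relabeled gains of these arcs fall by a factor of at least $1+\eta$. Those of the other residual arcs were at most one, and rise by a factor of at most $(1+\eta)^{n-1}$. So all residual arcs satisfy
$$\gamma_\mu\le(1+\eta)^{n-1}\le\bigl(1+(1-1/n)\eta\bigr)^n,$$
by the inequality of arithmetic and geometric means. Replace $\eta$ by $(1-1/n)\eta$.

A round takes $\mathcal O(m\log n)$ time, and after $\mathcal O(n^2\log B)$ rounds $\eta\le B^{-n}/(2n^2)$. Every residual cycle then has gain at most $(1+\eta)^{n^2}<1+B^{-n}$. This gain is a fraction with denominator at most $B^n$, so it is at most one. The Bellman–Ford algorithm now finds the labels. ∎

### 5.2 Finding an Optimal Flow

As in [6], a sufficiently accurate solution can be finished with an ordinary maximum flow.

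**Lemma 5.** *Let the capacities and excesses be integers at most $B$, and let the gains be ratios of integers between $1$ and $B$, where $B\ge m$. From the output of BO with $\xi=B^{-2m-4}$, one ordinary maximum flow computation yields an optimal flow.*

*Proof.* Let $q\le B^m$ be the product of the denominators of all gains. For any $\xi$, each price returned by BO is zero or the gain of a path, so $q^2D(p)$ is an integer. Also $\mathrm{OPT}\le D(p)\le(1+\xi)\mathrm{OPT}$. Letting $\xi$ tend to zero shows that $q^2\,\mathrm{OPT}$ is an integer too. Since $\mathrm{OPT}\le B+mB^2<B^4$, the stated $\xi$ gives $D(p)-\mathrm{OPT}<q^{-2}$. Hence $D(p)=\mathrm{OPT}$.

Let $g$ be the returned flow, let $g^*$ be an optimal flow, and put $S=\{v:p(v)>0\}$. By Lemma 1, $g^*$ saturates all profitable arcs and has no excess on $S\setminus\{t\}$. Call a link *tight* if $\gamma(v,w)p(w)=p(v)>0$. Every other link that meets $S$ contains a profitable arc, so $g$ and $g^*$ agree on it. Therefore
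$$f(v,w)=p(v)\bigl(g^*(v,w)-g(v,w)\bigr)$$
is an ordinary antisymmetric flow on the tight links. It obeys the capacities $p(v)(u(v,w)-g(v,w))$, and it carries a supply of $p(v)e_g(v)$ from each $v\in S\setminus\{t\}$ to $t$.

These capacities and supplies do not involve $g^*$, so one maximum flow computation finds a flow $f'$ with the same properties. Add $f'(v,w)/p(v)$ to $g(v,w)$ on the arcs of tight links. The result is a generalized flow that saturates all profitable arcs and has no excess on $S\setminus\{t\}$. By Lemma 1, its value is $D(p)$. ∎

**Theorem 2.** *Let $0<\xi<1$. Let the capacities and initial excesses be integers between $0$ and $B$, and let the gains be ratios of integers between $1$ and $B$, where $B\ge m$. Counting arithmetic operations and comparisons:*

1. *In a lossy network, a $\xi$-optimal flow can be computed in $\mathcal O(m(m+n\log n)\log(2/\xi))$ time. This part also holds for real data.*
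2. *In an arbitrary network, the same bound holds after $\mathcal O(mn^2\log n\log B)$ preprocessing time.*
3. *In an arbitrary network, an optimal flow can be computed in $\mathcal O(m^2(m+n\log n)\log B)$ time.*

*Proof.* For part 1, apply Theorem 1 with $g_0=0$ and $\mu=1$. For part 2, start instead from the output of Lemma 4. For part 3, apply part 2 with $\xi=B^{-2m-4}$, and then Lemma 5. Since $n\le m$, the preprocessing and the maximum flow computation fit within the stated time. ∎

The three bounds are $\tilde{\mathcal O}(m^2\log(2/\xi))$, $\tilde{\mathcal O}(mn^2\log B)$ and $\tilde{\mathcal O}(m^3\log B)$. They are the bounds of [17, Theorem 11] without the $n\log\log B$ terms. The last one matches [8], and faster exact algorithms are known [14, 11].
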